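\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Exact Worst-Case $L_2$ Gain of a Passivity-Based Event-Triggered Networked Control System with Delays, Quantization and Packet Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this report, we determine exactly what passivity indices guarantee for the event-triggered networked control system of Rahnama, Xia and Antsaklis. The plant and the controller range over all Input Feed-Forward Output Feedback Passive (IF-OFP) systems with given indices, the controller's output index being positive. Both outputs are sampled by relative triggering conditions. The links have sector-bounded quantizers, delays with bounded rates of change, and a bounded number of consecutive dropouts, none of which occurs at a jump of the sampled output. We give an explicit number $\mu$ such that the worst-case $L_2$ gain is $1/\mu$ if $\mu>0$ and is infinite otherwise. For a plant with indices $\nu_p,\rho_p$ and triggering threshold $\delta_p<1$, a design with finite worst-case gain exists if and only if $\nu_p\ge0$ or $\delta_p<1-4\nu_p\rho_p$. We find the optimal gain and show that no deterministic causal controller using the same samples can improve it. Finally, we modify the links so that they tolerate arbitrary delays and losses and have a prescribed minimum time between packets. The resulting gain bound is arbitrarily close to the worst-case gain with constant delays and no losses. All gain estimates hold on the interval of existence of a solution.
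\end{abstract}

\section{Introduction}

In a Networked Control System (NCS), measurements and control actions travel over a shared digital network. The controller can then be placed far from the plant, but its data are quantized, delayed and sometimes lost \cite{hespanha}. Event-triggered control reduces the load on the network by transmitting a signal only when it has moved far enough from its last sample \cite{tabuada}. A designer needs to know how large the triggering threshold may be, and how much the network may degrade the data, before stability is lost.

The work closest to ours falls into two groups.

1) Model-based designs use a Lyapunov function of the closed loop. They provide gain bounds, minimum inter-event times and admissible numbers of consecutive dropouts, for sufficiently small delays \cite{wang,dolk1,dolk2}.

2) Passivity-based designs use only the passivity indices of each sub-system; see the survey \cite{zakeri}. Hirche, Matiakis and Buss \cite{hirche} used a linear transformation of the transmitted signals to stabilize IF-OFP systems under arbitrary constant delays. Yu and Antsaklis \cite{yu} combined such a transformation with event-triggering, quantization and time-varying delays, and their conditions admit some plants with negative indices. Event-triggered interconnections without delays are analyzed in \cite{zhu,rxa0}. Rahnama, Xia and Antsaklis \cite{rxa} treat event-detectors on both sides of the network together with quantization, delays and dropouts.

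The main result of \cite{rxa}, its Theorem 3, is a sufficient condition for finite-gain $L_2$-stability. It requires the plant's output passivity index $\rho_p$ to be positive, so the plant must already be stable. It also imposes an equation between two entries of the transformation matrix $M$. The event-triggered results in \cite{yu,zhu,rxa0} are likewise sufficient conditions. To our knowledge, neither a necessary condition nor the true gain has been found for these systems.

Converse results are known for ordinary feedback loops \cite{khong,cyrus}, and scaled relative graphs bound the gain of such a loop by the inverse of a distance in the complex plane \cite{ryu,chaffey}. Our upper bound is an argument of that kind, which goes back to Zames \cite{zames}. These results do not give a matching lower bound here. An event-detector is a fixed rule that resets its own error, and a delay can only shift and stretch a signal, so neither can be replaced by an arbitrary element of a sector. Our main technical contribution is a construction in which the detectors, quantizers, delays and dropouts all approach their bounds along one solution.

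We obtain three results, all for controllers with output index $\rho_c>0$. Theorem~\ref{thm:main} replaces the condition of \cite{rxa} by a necessary and sufficient one and gives the exact worst-case gain. It allows plant indices of either sign, removes the equation on $M$, and includes simultaneous dropouts on both links, provided that packets generated at jumps of an output are delivered. Theorem~\ref{thm:design} solves the design problem for $\delta_p<1$ and shows that the limit $\delta_p<1-4\nu_p\rho_p$, which arises when $\nu_p<0$, binds every deterministic causal controller. Theorem~\ref{thm:robust} changes the links and removes all assumptions on delays and dropouts. Exactness always refers to the class of systems with the given indices; a particular known plant may perform better.

The report is organized as follows. Section~\ref{sec:prelim} contains the preliminaries, Section~\ref{sec:problem} states the problem, and Section~\ref{sec:structure} describes the system. Section~\ref{sec:main} gives the exact gain and the optimal design. Section~\ref{sec:robust} concerns dropouts and inter-event times. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes.

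\section{Mathematical Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle_\tau$ and $\|\cdot\|_\tau$ for the inner product and norm of $L_2[0,\tau]$. Signals are piecewise continuous and right-continuous. Systems have the form
\[
\dot x=f(x,u),\qquad y=h(x,u),\qquad u,y\in\R^m .
\]

\begin{definition}
A system is IF-OFP$(\nu,\rho)$ if there is a storage function $V\ge0$ such that, along all of its trajectories,
\[
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\omega(u,y)\,dt,\qquad
\omega(u,y)=u^Ty-\nu|u|^2-\rho|y|^2 .
\]
\end{definition}

As in \cite{rxa}, the indices satisfy $4\nu\rho<1$, or $4\nu\rho=1$ and $\rho>0$. Put $\Delta=\sqrt{1-4\nu\rho}$, and let $V^0$ be the initial value of the storage. Expanding the squares gives
\begin{equation}\label{eq:id}
4\nu\,\omega=\Delta^2|y|^2-|y-2\nu u|^2,\qquad
4\rho\,\omega=\Delta^2|u|^2-|u-2\rho y|^2 .
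\end{equation}
Since $\int_0^\tau\omega\ge-V^0$, the second identity shows that, for $\rho>0$,
\begin{equation}\label{eq:gain}
\|y\|_\tau\le\frac{1+\Delta}{2\rho}\|u\|_\tau+\sqrt{V^0/\rho}.
\end{equation}

The following lemma turns a pair of signals into a system. It uses the energy tank idea from robotics; see \cite{franken}.

\begin{lemma}\label{lem:real}
Let $u^*,y^*$ be signals on $[0,\infty)$ with $\int_0^\tau\omega(u^*,y^*)\ge-C$ for all $\tau$. Then they are an input and the corresponding output of an IF-OFP$(\nu,\rho)$ system with two states. If $\nu\le0$, this system has no feedthrough.
\end{lemma}

\begin{proof}
Let $D=2\max(\nu,0)$ and $\chi=D-\nu-\rho D^2$. Then $\chi=-\nu$ if $\nu\le0$ and $\chi=\nu\Delta^2$ otherwise, so $\chi\ge0$. Define
\[
x^*(t)=\Big(1+2C+2\int_0^t\omega(u^*,y^*)\Big)^{1/2}\ge1,\qquad c=\frac{y^*-Du^*}{x^*}.
\]
Consider the following system, whose state $s\ge0$ is a clock:
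\[
\dot s=1,\qquad
\dot x=(1-2\rho D)c(s)^Tu-\rho|c(s)|^2x+\frac{\chi|u|^2x}{\max(1,x^2)},\qquad
y=Du+x\,c(s).
\]
The equation for $x$ is piecewise continuous in $s$ and Lipschitz in $x$, so it has unique global solutions. Substitution gives
\[
\omega(u,y)=(1-2\rho D)\,x\,c^Tu-\rho|c|^2x^2+\chi|u|^2 .
\]
Hence $V=x^2/2$ satisfies $\dot V\le\omega$ for every input, with equality when $|x|\ge1$. Since $x^*\dot x^*=\omega(u^*,y^*)$, the same formula shows that $(s,x)=(t,x^*)$ is a solution with input $u^*$ and output $y^*$.
\end{proof}

\section{Problem Statement}\label{sec:problem}

The plant is IF-OFP$(\nu_p,\rho_p)$ and the controller is IF-OFP$(\nu_c,\rho_c)$. Subscripts $p$ and $c$ distinguish their signals and constants. As in \cite{rxa}, we assume $\rho_c>0$ throughout.

The designer knows these four indices, the triggering thresholds, the matrix $M$, and bounds on the quantizers, delays and dropouts. We call these numbers the \emph{data}. An \emph{admissible loop} is any choice of plant, controller, quantizers, delays and lost packets that is consistent with the data, as specified in Section~\ref{sec:structure}. An external input $w$ acts on the plant.

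\begin{definition}
The worst-case gain $\Gamma\in[0,\infty]$ is the infimum of all $\gamma\ge0$ such that
\[
\sup_\tau\big(\|y_p\|_\tau-\gamma\|w\|_\tau\big)<\infty
\]
along every solution of every admissible loop.
\end{definition}

We want to compute $\Gamma$ and to minimize it over $M$. The definition allows the bias to depend on the solution, which makes lower bounds on $\Gamma$ stronger. In our upper bound, the bias will depend only on the data and the initial storages.

\section{Structure of the Event-Triggered Networked Control System}\label{sec:structure}

\subsection{Event-Triggering Conditions}

An event-detector with threshold $\delta\in(0,1]$ and $\sigma=\sqrt\delta$ samples its input $y$ at the times
\begin{equation}\label{eq:trigger}
t_0=0,\qquad t_{n+1}=\inf\{t>t_n:\ |y(t)-y(t_n)|>\sigma|y(t)|\}.
\end{equation}
It holds $\hat y(t)=y(t_n)$ on $[t_n,t_{n+1})$, so that
\begin{equation}\label{eq:sector}
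|\hat y(t)-y(t)|\le\sigma|y(t)| .
\end{equation}
One detector acts on $y_p$ with threshold $\delta_p$, and one acts on $y_c$ with threshold $\delta_c$. Each event generates a packet.

A \emph{solution} is a collection of signals that satisfies all equations of the loop on an interval $[0,\tau_{\max})$, with strictly increasing event times and finitely many events in each compact subinterval. Estimates are asserted for $\tau<\tau_{\max}$.

\subsection{Signal Quantizations}

The quantizers $q_p,q_c$ are odd, act on each component, and satisfy $a_ix^2\le xq_i(x)\le b_ix^2$ for $x\in\R$, where $0\le a_i<b_i$ and $i\in\{p,c\}$. In particular, $|q_i(x)|\le b_i|x|$ for vectors $x$.

\subsection{Time-Varying Delays and Packet Dropouts}

Link 1 leads from the plant to the controller, and link 2 leads back. A packet sent on link $i$ at time $t$ is lost or arrives at time $A_i(t)=t+T_i(t)$. The delay $T_i\ge0$ is continuously differentiable, with $|\dot T_i|\le d_i<1$. As in \cite{rxa}, it need not be bounded. Each receiver holds the last value received, and holds zero before the first arrival.

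At most $N_p$ consecutive packets are lost on link 1, and at most $N_c$ on link 2. A packet generated at a discontinuity of the sampled output is not lost. Some such assumption is unavoidable with this receiver: if an output jumps to zero, stays there, and that packet is lost, then a nonzero value is held forever. The setting of \cite[Theorem 3]{rxa} is $N_p=N_c=0$.

\subsection{$M$-Transformation Matrix}

The transformation is located at the plant, before link 1, and is given by
\[
\begin{bmatrix}y_r\\u_r\end{bmatrix}=
\begin{bmatrix}m_{11}I&0\\m_{21}I&m_{22}I\end{bmatrix}
\begin{bmatrix}\hat y_p\\\tilde y_c\end{bmatrix},\qquad m_{11}m_{22}\neq0,\qquad u_p=w-\tilde y_c .
\]
Link 1 carries $q_p(y_r)$ and its receiver produces $u_c$. Link 2 carries $q_c(\hat y_c)$ and its receiver produces $u_r$. Eliminating $\tilde y_c$, we have
\begin{equation}\label{eq:loop}
w=u_p+k\hat y_p+v,\qquad k=-\frac{m_{21}}{m_{22}},\qquad v=\frac{u_r}{m_{22}} .
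\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Exact Finite-Gain $L_2$-Stability Analysis}

Let $\gamma_c=(1+\Delta_c)/(2\rho_c)$, and define
\begin{equation}\label{eq:g}
g=\Big|\frac{m_{11}}{m_{22}}\Big|\,b_pb_c\gamma_c\sqrt{(1+d_1)(1+d_2)}\;(1+\sigma_p)^{N_p}(1+\sigma_c)^{N_c+1}.
\end{equation}
For $z\in\C$, let
\[
\phi(z)=\frac{|1+2\nu_pz|-\Delta_p}{2\nu_p}\quad(\nu_p\ne0),\qquad
\phi(z)=\rho_p+\re z\quad(\nu_p=0).
\]
The function $\phi$ has the sign of $\rho_p+\re z+\nu_p|z|^2$. The set $\{\phi\le0\}$ is a disc if $\nu_p>0$, a half-plane if $\nu_p=0$, and the exterior of a disc if $\nu_p<0$. The distance from $z$ to this set is $\max(\phi(z),0)$. The \emph{margin} of the design is
\begin{equation}\label{eq:mu}
\mu=\min_{\zeta\in\C,\ |\zeta-1|\le\sigma_p}\big(\phi(k\zeta)-g|\zeta|\big).
\end{equation}

\begin{theorem}\label{thm:main}
Consider the system of Section~\ref{sec:structure}, with $\rho_c>0$ and any $m\ge1$.
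\begin{enumerate}
\item[(a)] If $\mu>0$, there is a constant $C$, depending only on the data, such that every solution of every admissible loop satisfies
\[
\|y_p\|_\tau\le\frac1\mu\|w\|_\tau+C\Big(\sqrt{V_p^0}+\sqrt{V_c^0}\Big).
\]
\item[(b)] $\Gamma=1/\mu$ if $\mu>0$, and $\Gamma=\infty$ if $\mu\le0$.
\item[(c)] If $\mu<0$ and $4\nu_p\rho_p<1$, some admissible loop has a solution with $w\equiv0$ and $y_p\notin L_2$.
\end{enumerate}
The solutions that establish (c) and the lower bound in (b) are defined on $[0,\infty)$. If $m\ge2$, their outputs $y_p,y_c$ are continuous.
\end{theorem}

The proof uses three lemmas. The first gives the upper bound.

\begin{lemma}\label{lem:upper}
Let $\mu>0$ be given by \eqref{eq:mu} for some $g\ge0$. Suppose that $(u_p,y_p)$ is a trajectory of the plant and that
\[
w=u_p+k\hat y+v,\qquad\|\hat y-y_p\|_\tau\le\sigma_p\|y_p\|_\tau,\qquad\|v\|_\tau\le g\|\hat y\|_\tau+\beta,
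\]
where $\beta\ge0$. Then $\mu\|y_p\|_\tau\le\|w\|_\tau+\beta+\sqrt{cV_p^0}$, with $c=1/|\nu_p|$ if $\nu_p\ne0$ and $c=\mu$ if $\nu_p=0$.
\end{lemma}

\begin{proof}
We drop the subscripts $p$ and $\tau$ and assume $\|y\|>0$. Choose $\zeta\in\C$ with $|\zeta|=\|\hat y\|/\|y\|$ and $\re\zeta=\langle\hat y,y\rangle/\|y\|^2$. Then $\|ay+b\hat y\|=|a+b\zeta|\,\|y\|$ for all real $a,b$. In particular, $|\zeta-1|\le\sigma_p$.

Let $\nu\ne0$. By \eqref{eq:id},
\[
\|y-2\nu u\|\le\Delta\|y\|+2\sqrt{\nu V^0}\quad(\nu>0),\qquad
\|y-2\nu u\|\ge\Delta\|y\|-2\sqrt{|\nu|V^0}\quad(\nu<0).
\]
Apply the triangle inequality to $2\nu(u+k\hat y)=(y+2\nu k\hat y)-(y-2\nu u)$. In both cases,
\[
\|u+k\hat y\|\ge\phi(k\zeta)\|y\|-\sqrt{V^0/|\nu|}.
\]
Subtracting $\|v\|\le g|\zeta|\|y\|+\beta$ proves the claim.

If $\nu=0$, then
\[
\|w\|\|y\|\ge\langle w,y\rangle\ge(\rho+k\re\zeta-g|\zeta|)\|y\|^2-\beta\|y\|-V^0 .
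\]
So $Y=\mu\|y\|$ satisfies $Y^2\le(\|w\|+\beta)Y+\mu V^0$, which gives the claim.
\end{proof}

For the lower bound, put $\mathbb F=\R$ if $m=1$. If $m\ge2$, put $\mathbb F=\C$, identified with the first two coordinates of $\R^m$. For $a\in\mathbb F\setminus\{0\}$, let
\[
B(a)=\{y\in\mathbb F:|y-a|\le\sigma|y|\}
\]
be the set of outputs that cause no event while $a$ is held. This set is a closed ball or half-space. It contains $a$ in its interior and does not contain $0$. The next lemma shows that a detector can be steered to any such state in an arbitrarily short time.

\begin{lemma}\label{lem:steer}
Suppose that a detector holds $a\ne0$ and that its input is in $B(a)$. Let $a'\neq0$, $y'\in B(a')$ and $N\ge0$. There is a bounded input path in $\mathbb F$, ending at $y'$, that causes finitely many events and whose last $N+1$ samples are
\[
(1+\sigma)^Na',\ \dots,\ (1+\sigma)a',\ a' .
\]
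The path is continuous at the last $N$ events. It is continuous everywhere if $\mathbb F=\C$, and has at most two jumps if $\mathbb F=\R$.
\end{lemma}

\begin{proof}
Let $\zeta\in\mathbb F\setminus\{0\}$ satisfy $|\zeta-1|=\sigma$. Then $a/\zeta$ is on the boundary of $B(a)$. Move the input straight to $a$, then along the ray from $a$ through $a/\zeta$ to a point slightly beyond it, and back to $a/\zeta$. By convexity of $B(a)$, this move causes exactly one event, with sample $a/\zeta$.

Let $\mathbb F=\C$. The products $\zeta\bar\zeta$ fill a neighborhood of $1$ in $(0,\infty)$, and the arguments of the numbers $\zeta$ fill a neighborhood of $0$. Every nonzero complex number is therefore a nonempty finite product of such numbers. So finitely many moves produce the sample $(1+\sigma)^Na'$.

Let $\mathbb F=\R$. A jump to a value whose sign is opposite to that of the held sample is an event. So one or two jumps produce the sample $(1+\sigma)^Na'$.

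In both cases, finish with $N$ moves with $\zeta=1+\sigma$, and then go straight to $y'$.
\end{proof}

Next we need a signal that the remote path reproduces when both delays grow at their largest rates. Put
\[
\kappa=(1+d_1)(1+d_2),\qquad\tau_0=0,\qquad\tau_{j+1}=1+\kappa\tau_j,\qquad I_j=[\tau_j,\tau_{j+1}).
\]
The interval $I_j$ has length $\kappa^j$. Let $\hat g=g\operatorname{sign}(m_{11}/m_{22})$. By a \emph{form} we mean a function $F(X)=\sum_{a,b}f_{ab}\re(X_a\bar X_b)$ of $X\in\C^4$ with real coefficients $f_{ab}$.

\begin{lemma}\label{lem:chain}
Let $\bar\mu>\mu$, and suppose that $\bar\mu>0$, or that $\bar\mu=0$ and $\Delta_p>0$. There are $\zeta,\xi\in\C\setminus\{0\}$, $P\in\C$ and vectors $X_j=(y_j,\hat y_j,v_j,u_j)\in\mathbb F^4$, $j\ge0$, with the following properties, where $z=\zeta(k+\xi)$ and $X=(1,\zeta,\zeta\xi,P)$.
\begin{enumerate}
\item[(i)] If $\bar\mu>0$, then $P\ne0$, $\phi(-P)\le0$ and $|P+z|<\bar\mu$. If $\bar\mu=0$, then $P=-z$, $\phi(-P)<0$ and $u_j+k\hat y_j+v_j=0$.
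\item[(ii)] $\hat y_j\ne0$, $|\hat y_j-y_j|\le\sigma_p|y_j|$ and $v_{j+1}=\hat g\hat y_j$.
\item[(iii)] Let $X^\circ=(y^\circ,\hat y^\circ,v^\circ,u^\circ)$ be the step function equal to $\kappa^{-j/2}X_j$ on $I_j$. There is a function $S\ge0$ with $S(\tau)\to\infty$ such that, for every form $F$,
\[
\int_0^\tau F(X^\circ)\,dt=F(X)S(\tau)+O(1)\quad\text{uniformly in }\tau .
\]
\end{enumerate}
If $m\ge2$, one may take $X_j=(\hat g/\xi)^jX$.
\end{lemma}

\begin{proof}
By continuity, there is $\zeta$ with $0<|\zeta-1|<\sigma_p$ and $\phi(k\zeta)-g|\zeta|<\bar\mu$. Starting from $k\zeta$, the function $\phi$ decreases at unit rate along a suitable ray. The decrease stops only if $\nu_p>0$ and the ray reaches $z_0=-1/(2\nu_p)$. There are thus two cases.

\emph{Case A: there is $\xi$ with $|\xi|=g$ and $\phi(z)<\bar\mu$.} If $\bar\mu=0$, take $P=-z$. If $\bar\mu>0$, take for $-P$ a point of $\{\phi\le0\}$ at distance less than $\bar\mu$ from $z$. We can take $P\ne0$, because $0$ is not an isolated point of that set.

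\emph{Case B: $\nu_p>0$ and $|k\zeta-z_0|<g|\zeta|$.} The set $\{y\in\C:|y-1|\le\sigma_p|y|\}$ is convex, is invariant under conjugation, and contains $1/\zeta$. So it contains $\eta=\re(1/\zeta)$, and $\eta\neq0$. Also $|z_0\eta-k|\le|z_0/\zeta-k|<g$. Replace $\zeta$ by $1/\eta$ and put $\xi=z_0\eta-k$. Now $\zeta,\xi$ are real, $|\zeta-1|\le\sigma_p$, $|\xi|<g$, $z=z_0$ and $\phi(z)=-\Delta_p/(2\nu_p)<\bar\mu$. If $\xi=0$, replace it by a sufficiently small nonzero real number. Take $P=-z_0$ if $\bar\mu>0$, and $P=-z$ if $\bar\mu=0$.

If $m\ge2$, or in Case B, set $X_j=(\hat g/\xi)^jX\in\mathbb F^4$. Then (i) and (ii) hold. Property (iii) holds without an error term for $S(\tau)=\|y^\circ\|_\tau^2$, which diverges because $|\hat g/\xi|\ge1$.

It remains to treat Case A with $m=1$. Write $\zeta=1+\sigma'e^{i\psi}$, where $0<\sigma'<\sigma_p$, and put
\[
X^1=\re(e^{-i\psi/2}X),\qquad X^2=\im(e^{-i\psi/2}X),\qquad X^l=(y^l,\hat y^l,v^l,u^l).
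\]
Then $F(X)=F(X^1)+F(X^2)$ for every form. Since $e^{-i\psi/2}\zeta=e^{-i\psi/2}+\sigma'e^{i\psi/2}$, we have
\[
\hat y^1=(1+\sigma')y^1,\qquad\hat y^2=(1-\sigma')y^2 .
\]
Put $E_l=g^2|\hat y^l|^2-|v^l|^2$. Then $E_1+E_2=0$, because $|\xi|=g$. Before choosing $P$, perturb $\psi$ and then $\arg\xi$ slightly, keeping $\phi(z)<\bar\mu$, so that $\hat y^l$, $v^l$ and $E_l$ are all nonzero. Of the two ratios $r_l=\hat g\hat y^l/v^l$, one has modulus larger than $1$ and the other has modulus smaller than $1$.

Start from $\hat y_{-1}=1$. For $j\ge0$, let $l_j$ select the ratio of larger modulus if $|\hat y_{j-1}|\le1$, and the other one otherwise. Set
\[
\hat y_j=r_{l_j}\hat y_{j-1},\qquad c_j=\hat y_j/\hat y^{l_j},\qquad X_j=c_jX^{l_j}.
\]
Then (i) and (ii) hold. The numbers $|\hat y_j|$ stay between $|r_1|$ and $|r_2|$, so the $|c_j|$ are bounded above and away from zero.

Let $S_l(J)$ be the sum of $c_j^2$ over all $j<J$ with $l_j=l$. By telescoping,
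\[
E_1\big(S_1(J)-S_2(J)\big)=\sum_{j<J}\big(g^2|\hat y_j|^2-|v_j|^2\big)=g^2\big(|\hat y_{J-1}|^2-1\big).
\]
So $S_1-S_2$ is bounded, while $S_1+S_2\to\infty$. For $\tau\in I_J$,
\[
\int_0^\tau F(X^\circ)\,dt=S_1(J)F(X^1)+S_2(J)F(X^2)+O(1)=S_1(J)F(X)+O(1).
\]
This proves (iii) with $S(\tau)=S_1(J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Consider either link. If the packet generated at $t_n>0$ is lost, then $y$ is continuous at $t_n$, and \eqref{eq:sector} gives $|y(t_{n-1})|\le(1+\sigma)|y(t_n)|$. Let $\check y(t)$ be the last sample taken up to time $t$ whose packet is not lost, or zero if there is none. Then $|\check y|\le(1+\sigma)^N|\hat y|$. This estimate is taken from \cite{wang,rxa}.

On link 1, $u_c(A_1(t))=q_p(m_{11}\check y_p(t))$, and $u_c=0$ before $A_1(0)$. Link 2 is analogous. Since $A_i(t)\ge t$ and $0<\dot A_i\le1+d_i$, a change of variables gives
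\begin{align*}
\|u_c\|_\tau&\le|m_{11}|\,b_p\sqrt{1+d_1}\,(1+\sigma_p)^{N_p}\|\hat y_p\|_\tau,\\
\|u_r\|_\tau&\le b_c\sqrt{1+d_2}\,(1+\sigma_c)^{N_c}\|\hat y_c\|_\tau .
\end{align*}
Together with $\|\hat y_c\|_\tau\le(1+\sigma_c)\|y_c\|_\tau$ and \eqref{eq:gain}, this gives $\|v\|_\tau\le g\|\hat y_p\|_\tau+C'\sqrt{V_c^0}$, where $C'$ depends only on the data. Lemma~\ref{lem:upper} proves (a), and hence $\Gamma\le1/\mu$ when $\mu>0$.

\emph{Construction of the network signals.} Take $\bar\mu$ and $X^\circ$ as in Lemma~\ref{lem:chain}. Choose $T_1(t)=d_1t$ and $T_2(t)=1+d_2t$. Then $A_2(A_1(t))=1+\kappa t$, which maps $I_j$ onto $I_{j+1}$. For $\theta<1$ close to $1$, use the admissible logarithmic quantizers
\begin{equation}\label{eq:log}
q_i(x)=b_i\theta^n\operatorname{sign}x\quad\text{for }\theta^n\le|x|<\theta^{n-1},\ n\in\mathbb Z,\qquad q_i(0)=0 .
\end{equation}
They multiply each component by a factor in $[\theta b_i,b_i]$.

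Let $W_j=[\tau_j,\tau_j+\varepsilon_j)$, with $\varepsilon_j\in(0,1)$ to be chosen. Start $y_p$ and $y_c$ at nonzero values in $\mathbb F$. During $W_j$, let $y_p$ follow the path of Lemma~\ref{lem:steer} with
\[
a'=\kappa^{-j/2}\hat y_j,\qquad y'=\kappa^{-j/2}y_j,\qquad N=N_p,
\]
and keep $y_p$ constant on the rest of $I_j$. Declare the last $N_p$ packets of this path lost, and deliver the others. On $A_1(I_j\setminus W_j)$, the controller's input is then
\begin{equation}\label{eq:U}
U_j=q_p\big(m_{11}(1+\sigma_p)^{N_p}\kappa^{-j/2}\hat y_j\big)\ne0 .
\end{equation}
During $A_1(W_j)$, steer $y_c$ in the same way with
\[
a'=(1+\sigma_c)\gamma_cU_j,\qquad y'=\gamma_cU_j,\qquad N=N_c,
\]
lose the last $N_c$ packets, and keep $y_c$ constant on the rest of $A_1(I_j)$. Both loss patterns are admissible. On $I_{j+1}\setminus A_2(A_1(W_j))$, we obtain
\[
v=q_c\big((1+\sigma_c)^{N_c+1}\gamma_cU_j\big)/m_{22}.
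\]
If the quantizers multiplied exactly by $b_p$ and $b_c$, this would equal $\kappa^{-(j+1)/2}\hat g\hat y_j=v^\circ$. Thus, outside the set $\mathcal E=I_0\cup\bigcup_j\big(W_j\cup A_2(A_1(W_j))\big)$,
\begin{equation}\label{eq:close}
y_p=y^\circ,\qquad\hat y_p=\hat y^\circ,\qquad|v-v^\circ|\le(1-\theta^2)|v^\circ| .
\end{equation}

The steering paths do not depend on the durations $\varepsilon_j$. So the signals on each $I_j$ and each $A_1(I_j)$ have bounds that are independent of these durations. We can therefore choose the $\varepsilon_j$ so small that $y_p,\hat y_p,v,X^\circ$ are square integrable over $\mathcal E$, and $u_c,y_c$ are square integrable over $\bigcup_jA_1(W_j)$.

Outside the latter set, $y_c=\gamma_cu_c$, and so $\omega_c(u_c,y_c)=0$ by \eqref{eq:id}. Lemma~\ref{lem:real} provides an admissible controller with this trajectory. It remains to define $u_p$ and $w$ and to provide the plant. Note that the form $\omega_p(u,y)$ takes the value $\re P-\nu_p|P|^2-\rho_p$ at $X$, and that this value has the sign of $-\phi(-P)$.

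\emph{Proof of (b).} Let $\bar\mu>\max(\mu,0)$. Put $u_p=u^\circ$, and define $w$ by \eqref{eq:loop}. By Lemma~\ref{lem:chain}(i) and (iii), $\int_0^\tau\omega_p(u_p,y_p)$ is bounded below. Lemma~\ref{lem:real} provides an admissible plant. By (iii) and \eqref{eq:close},
\[
\|y_p\|_\tau=\sqrt{S(\tau)}+O(1),\qquad
\|w\|_\tau\le\big(|P+z|+(1-\theta^2)|\zeta\xi|\big)\sqrt{S(\tau)}+O(1).
\]
For $\theta$ close to $1$, the coefficient in the second estimate is less than $\bar\mu$. Since $S\to\infty$, we get $\Gamma\ge1/\bar\mu$. Letting $\bar\mu$ decrease to $\max(\mu,0)$ proves (b).

\emph{Proof of (c).} Let $\bar\mu=0$. Put $u_p=-k\hat y_p-v$, so that $w\equiv0$. Outside $\mathcal E$, we have $u_p-u^\circ=v^\circ-v$, and therefore
\[
\omega_p(u_p,y_p)\ge\omega_p(u^\circ,y^\circ)-(1-\theta^2)\big(|y^\circ-2\nu_pu^\circ|^2+(1+|\nu_p|)|v^\circ|^2\big).
\]
The right side is a form evaluated at $X^\circ$. Since $\phi(-P)<0$, this form is positive at $X$ when $\theta$ is close to $1$. By (iii), $\int_0^\tau\omega_p(u_p,y_p)$ is bounded below, and Lemma~\ref{lem:real} again provides the plant. Finally, $y_p\notin L_2$ because $S\to\infty$.
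\end{proof}

\begin{remark}
For $|\zeta|=r\in[1-\sigma_p,1+\sigma_p]$, the smallest value of $\re\zeta$ allowed in \eqref{eq:mu} is $(r^2+1-\delta_p)/2$. For $\nu_p=0$ and $k>0$, minimizing over $r$ gives
\begin{equation}\label{eq:closed}
\mu=\rho_p+\begin{cases}
(1-\sigma_p)(k-g),&g\le(1-\sigma_p)k,\\
\big((1-\delta_p)k^2-g^2\big)/(2k),&|g-k|\le\sigma_pk,\\
(1+\sigma_p)(k-g),&g\ge(1+\sigma_p)k.
\end{cases}
\end{equation}
\end{remark}

\begin{remark}\label{rem:compare}
In the notation of \cite[Theorem 3]{rxa}, the equation imposed on $M$ reads $\tilde\rho_c=1/(2k)$. The other conditions there then force $\alpha>k$ and $\rho_p>\delta_pk/2>0$. Theorem~\ref{thm:main} has none of these restrictions. By part (b), no criterion based on the same data can certify a smaller gain, or a uniform gain for a larger set of designs.
\end{remark}

\begin{remark}
The assumption $\rho_c>0$ cannot be dropped. For $\rho_c\le0$, the class of controllers contains IF-OFP$(\nu_c,\rho)$ for all small $\rho>0$. As $\rho\to0$, we have $g\to\infty$ and $\mu\le\phi(k)-g\to-\infty$, so $\Gamma=\infty$.
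\end{remark}

The systems supplied by Lemma~\ref{lem:real} contain a clock and may be nonlinear. For vector signals, linear systems already give the same worst case.

\begin{proposition}\label{prop:lti}
Let $m\ge2$, $\delta_p<1$, $\delta_c<1$ and $4\nu_c\rho_c<1$. Then Theorem~\ref{thm:main}(b) remains true if the plant is restricted to be a constant matrix and the controller is restricted to have transfer function
\[
\frac1{2\rho_c}\Big(1+\frac{\Delta_c}{1+\varepsilon s}\Big)I\quad\text{for some }\varepsilon>0 .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app}. The solutions used there have discontinuous outputs.
\end{proof}

\subsection{The Optimal Design of the $M$-Transformation Matrix}

\begin{theorem}\label{thm:design}
Let $\delta_p<1$. For $\nu_p<0$, put
\[
\mu^*=\frac{\sqrt{1-4\nu_p\rho_p}-\sqrt{\delta_p}}{2|\nu_p|}.
\]
\begin{enumerate}
\item[(a)] If $\nu_p\ge0$ and $k\ge0$, then $\mu\ge2\rho_p/(1+\Delta_p)+k(1-\sigma_p)-g(1+\sigma_p)$. Thus $\Gamma$ can be made arbitrarily small by the choice of $m_{21}$ alone.
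\item[(b)] If $\nu_p<0$ and $k=1/(2|\nu_p|)$, then $\mu=\mu^*-g(1+\sigma_p)$.
\item[(c)] Let $\nu_p<0$. Replace $M$, the network and the controller by any deterministic causal map from the samples $(t_n,y_p(t_n))$ to a signal $\tilde y_c$ on $[0,\infty)$. Then there are an IF-OFP$(\nu_p,\rho_p)$ plant without feedthrough and a solution on $[0,\infty)$ with
\[
y_p\notin L_2,\qquad\|w\|_\tau\le\max(\mu^*,0)\|y_p\|_\tau+O(1).
\]
\end{enumerate}
Consequently, a matrix $M$ with $\Gamma<\infty$ exists if and only if $\nu_p\ge0$ or $\delta_p<1-4\nu_p\rho_p$. If $\nu_p<0$ and $\mu^*>0$, then $\inf_M\Gamma=1/\mu^*$, and no map as in (c) has a smaller worst-case gain.
\end{theorem}

\begin{proof}
(a) For $\nu_p\ge0$, we have $\phi(z)\ge\re z+2\rho_p/(1+\Delta_p)$. In \eqref{eq:mu}, $\re\zeta\ge1-\sigma_p$ and $|\zeta|\le1+\sigma_p$.

(b) Here $\phi(k\zeta)=(\Delta_p-|\zeta-1|)/(2|\nu_p|)$. Both terms in \eqref{eq:mu} are smallest at $\zeta=1+\sigma_p$.

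(c) Put $c=1/(2|\nu_p|)$. By \eqref{eq:id},
\begin{equation}\label{eq:neg}
\omega_p(u,y)=|\nu_p|\big(|u+cy|^2-c^2\Delta_p^2|y|^2\big).
\end{equation}
Fix a unit vector $e$. Let $a(t)$ be the output of the given map when the only sample is $y_p(0)=e$. No further event occurs as long as $y_p$ stays on the segment with end points $y_\pm=e/(1\pm\sigma_p)$. Since $|y_--y_+|=\sigma_p(|y_+|+|y_-|)$, the triangle inequality shows that every vector $a_0$ satisfies
\begin{equation}\label{eq:choice}
|cy-a_0|\ge c\sigma_p|y|\quad\text{for }y=y_+\text{ or }y=y_- .
\end{equation}

Divide each interval $[n,n+1)$ into finitely many half-open intervals $J$ on which $|a(t)-a_J|\le2^{-n}$ for a constant vector $a_J$. Choose $y_J\in\{y_+,y_-\}$ by \eqref{eq:choice} with $a_0=a_J$. Let $e_J$ be the unit vector in the direction of $cy_J-a_J$. On $J$, put
\[
w=\big(\max(\mu^*,0)|y_J|+2^{-n}\big)e_J,\qquad u_p=w-a .
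\]
Then $e_J^T(u_p+cy_J)\ge(\mu^*+c\sigma_p)|y_J|=c\Delta_p|y_J|$, so $\omega_p(u_p,y_J)\ge0$ by \eqref{eq:neg}.

Let $y_p$ be a continuous path on the segment that starts at $e$ and equals $y_J$ on each $J$, except during transitions of total length at most $1$. By \eqref{eq:neg}, $\omega_p$ is bounded below during the transitions. Lemma~\ref{lem:real} provides the plant. We have $|y_p|\ge1/2$, and the bound on $w$ follows from its definition.

For the final statements, note that $g\to0$ as $m_{11}\to0$, and that $\mu^*>0$ means $\delta_p<1-4\nu_p\rho_p$. Parts (a) and (b) therefore give existence and the upper bound. Any $M$, together with lossless links and the controller $y_c=\gamma_cu_c$, defines a map as in (c). This gives necessity and the lower bound.
\end{proof}

\begin{remark}
The limit $\delta_p<1-4\nu_p\rho_p$ reflects the information contained in the samples. It plays the role that the coarsest stabilizing quantizer \cite{elia} plays for a known linear plant.
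\end{remark}

\begin{remark}
The optimum in (b) is approached as $g\to0$, because a remote controller known only through its indices cannot improve the worst case. The formula gives the exact loss of margin, $g(1+\sigma_p)$, that the designer accepts in return for the nominal performance of that controller.
\end{remark}

\section{Robustness of the Networked Control Design}\label{sec:robust}

\subsection{Maximum Numbers of Consecutive Lost Packets}

\begin{corollary}\label{cor:drop}
Let $\delta_p<1$. Let $g_0$ be the value of \eqref{eq:g} for $N_p=N_c=0$, and let $g^*=\min_{|\zeta-1|\le\sigma_p}\phi(k\zeta)/|\zeta|$. Then $\Gamma<\infty$ if and only if
\[
(1+\sigma_p)^{N_p}(1+\sigma_c)^{N_c}<g^*/g_0 .
\]
\end{corollary}

\begin{proof}
The disc in \eqref{eq:mu} is compact and does not contain $0$. So $\mu>0$ if and only if $g<g^*$. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}
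Theorems 4 and 5 of \cite{rxa} bound the losses on each link separately, whereas the corollary shows that the two links share one allowance. The first of those theorems also charges lost packets to the sampling error seen by $M$. In our model, $M$ is at the plant and sees every sample.
\end{remark}

\subsection{Arbitrary Delays and Losses with a Prescribed Time between Packets}

Two weaknesses of the structure remain. One lost packet at a jump can leave a wrong value in a receiver forever. Also, rule \eqref{eq:trigger} permits Zeno behavior: by \eqref{eq:sector}, a continuous output can pass from a nonzero value to zero only after infinitely many events. See \cite{borgers} for such effects.

We address these weaknesses by changing the links and the plant's triggering rule. Averaging before transmission follows the passive samplers of \cite{kottenstette}. Limiting the receiver's output by a transmitted energy value is the energy balance monitor of \cite{yokokohji}. Geometrically spaced refresh messages are familiar from network protocols \cite{levis}. We combine these ideas into an event-triggered link and show that its number of refresh messages is optimal for constant signals.

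Fix $T_s>0$ and $\lambda>1$. A \emph{metered link} with input $s$, threshold $\sigma\ge0$ and a quantizer $q$ satisfying $|q(x)|\le b|x|$ operates as follows. At time $nT_s$, $n\ge1$, the sender computes the mean $\bar s_n$ of $s$ over $[(n-1)T_s,nT_s]$. It then sets
\[
\hat s_n=\begin{cases}\bar s_n,&|\bar s_n-\hat s_{n-1}|>\sigma|\bar s_n|,\\\hat s_{n-1},&\text{otherwise},\end{cases}
\qquad p_n=q(\hat s_n),\qquad E_n=T_s\sum_{i=1}^n|p_i|^2,
\]
and $\ell_n=\lceil\log_{\lambda^2}E_n\rceil$. Here $\hat s_0=p_0=0$, and $\ell_n=-\infty$ when $E_n=0$. The packet $(n,p_n,\ell_n)$ is sent if and only if $(p_n,\ell_n)\ne(p_{n-1},\ell_{n-1})$. We call it a \emph{refresh} if $p_n=p_{n-1}$.

The receiver keeps the packet of largest index $n$ received so far. Its output is $\tilde p(t)=p_n$ while $\|\tilde p\|_t^2<\lambda^{2\ell_n}$. Otherwise, and before the first arrival, its output is zero. The network may deliver each packet at any time not earlier than its sending time, several times, or never.

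In the \emph{metered loop}, link 1 is a metered link with input $m_{11}\hat y_p$, threshold $0$ and quantizer $q_p$. The controller's detector and link 2 are replaced by a metered link with input $y_c$, threshold $\sigma_c$ and quantizer $q_c$. In the plant's detector, $\sigma_p|y_p(t)|$ is replaced by $\sigma_p|y_p(t)|+\eta(t)$, where $\eta\in L_2$ is positive and continuous. Decaying thresholds of this kind are standard \cite{seyboth}.

\begin{theorem}\label{thm:robust}
Let $\mu_\lambda$ be given by \eqref{eq:mu} with $g$ replaced by
\[
g_\lambda=\lambda^2\,|m_{11}/m_{22}|\,b_pb_c\gamma_c(1+\sigma_c),
\]
and suppose that $\mu_\lambda>0$. For arbitrary delays, losses, reordering and duplication of packets, every solution of the metered loop satisfies
\[
\|y_p\|_\tau\le\frac1{\mu_\lambda}\|w\|_\tau+C\Big(\sqrt{V_p^0}+\sqrt{V_c^0}+\|\eta\|_{L_2}\Big),
\]
where $C$ does not depend on the network or on $T_s$. Packets on each link are sent at least $T_s$ apart. The events of the plant's detector cannot accumulate at a finite time at which $y_p$ has a finite left limit.
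\end{theorem}

\begin{proof}
Consider a metered link, and let $nT_s\le\tau<(n+1)T_s$. Only packets of index at most $n$ can have arrived by time $\tau$, and $\ell_n$ is nondecreasing. So the receiver's rule gives
\begin{equation}\label{eq:credit}
\|\tilde p\|_\tau^2\le\lambda^{2\ell_n}\le\lambda^2E_n .
\end{equation}
Also $|p_i|\le b(1+\sigma)|\bar s_i|$, and $T_s\sum_{i\le n}|\bar s_i|^2\le\|s\|_\tau^2$ by the Cauchy--Schwarz inequality. Hence $\|\tilde p\|_\tau\le\lambda b(1+\sigma)\|s\|_\tau$. Applying this to both links and using \eqref{eq:gain}, we obtain
\[
\|v\|_\tau\le g_\lambda\|\hat y_p\|_\tau+C'\sqrt{V_c^0}.
\]
Write $\hat y_p=\hat y+e$ with $|\hat y-y_p|\le\sigma_p|y_p|$ and $|e|\le\eta$. Lemma~\ref{lem:upper}, applied with $v+ke$ in place of $v$ and $\beta=(|k|+g_\lambda)\|\eta\|_{L_2}+C'\sqrt{V_c^0}$, gives the estimate.

Packets are sent only at multiples of $T_s$. On a bounded time interval, consecutive samples of the plant's detector differ by at least the positive minimum of $\eta$. They therefore cannot converge to a left limit of $y_p$.
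\end{proof}

\begin{remark}
As $\lambda\to1$, the margin $\mu_\lambda$ tends to the exact margin of Theorem~\ref{thm:main} for constant delays and no losses. The prescribed time $T_s$ applies to network packets. We do not claim a uniform lower bound on the time between events of the plant's local detector.
\end{remark}

The next result shows that metering does not distort the signal on a good network, and determines its cost in packets. Write $p(t)=p_n$ on $[nT_s,(n+1)T_s)$, and $p(t)=0$ for $t<0$.

\begin{proposition}\label{prop:packets}
\begin{enumerate}
\item[(a)] If every packet arrives with the same delay $T$, then $\tilde p(t)=p(t-T)$.
\item[(b)] Let $n_0$ be the first index with $p_{n_0}\ne0$. The number of refreshes up to index $n\ge n_0$ is at most $1+\ln(E_n/E_{n_0})/(2\ln\lambda)$.
\item[(c)] Consider any deterministic causal sender and receiver for sequences $(p_n)$, with transmissions at multiples of $T_s$. Suppose that $\tilde p=p$ when there are no delays or losses. Suppose also that, for some $\beta\ge0$, the bound $\|\tilde p\|^2_{(n+1)T_s}\le\lambda^2E_n+\beta$ holds for all $n$, all sequences and all loss patterns. Then, for $p_1=p_2=\dots\ne0$, at least $\ln n/(2\ln\lambda)-O(1)$ packets are sent up to index $n$.
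\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use induction on $n$. During $[nT_s+T,(n+1)T_s+T)$, the receiver holds $(p_n,\ell_n)$. It has spent the energy $E_{n-1}$ at the start of this interval. Since $E_n\le\lambda^{2\ell_n}$, it outputs $p_n$ throughout.

(b) Each refresh increases $\ell_n$ by at least one, so there are at most $\ell_n-\ell_{n_0}$ refreshes.

(c) Suppose that, for the constant sequence, nothing is sent at the indices $n'+1,\dots,n$. Change the sequence to zero after $n'$, and lose all packets sent after $n'$. The receiver sees the same data as before until time $(n+1)T_s$, so its output is unchanged. Hence
\[
nT_s|p_1|^2\le\lambda^2n'T_s|p_1|^2+\beta .
\]
The transmission indices $n_1<n_2<\cdots$ therefore form an infinite sequence with $n_{i+1}\le\lambda^2n_i+1+\beta/(T_s|p_1|^2)$. Thus $n_i=O(\lambda^{2i})$, which gives the claim.
\end{proof}

\begin{remark}
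By (a) and \eqref{eq:credit}, the metered link satisfies the hypotheses of (c). By (b), it attains that lower bound up to an additive constant.
\end{remark}

\section{Numerical Example}\label{sec:example}

We evaluate the formulas for the classes of systems defined by the data in \cite[Section 7]{rxa}:
\begin{gather*}
\nu_p=0,\quad\rho_p=1.8,\quad\nu_c=0.49,\quad\rho_c=0.27,\quad\delta_p=0.4,\quad\delta_c=0.15,\\
b_p=b_c=2,\quad d_1=0.3,\quad d_2=0.2,\quad m_{11}=0.16,\quad m_{21}=-4.86,\quad m_{22}=7.03 .
\end{gather*}
Here $k\approx0.691$ and $g_0\approx0.493$. Without losses, \eqref{eq:closed} gives $\Gamma\approx0.546$. It also gives $g^*\approx1.794$, so $g^*/g_0\approx3.64$. By Corollary~\ref{cor:drop}, the maximal tolerable pairs $(N_p,N_c)$ are $(2,0)$, $(1,2)$ and $(0,3)$. The pair $(1,2)$ is the one reported in \cite{rxa}.

Now change only $m_{21}$, to $-70.3$, so that $k=10$. Allow three consecutive losses on each link. Then $g\approx5.72$ and $\mu\approx\rho_p+1.363$. For $\rho_p=1.8$, the worst-case gain falls to about $0.316$. It remains finite for every $\rho_p\ge-1.36$, a range that includes unstable plants. By Remark~\ref{rem:compare}, the criterion of \cite{rxa} would require $\rho_p>2$ for this value of $k$, even without losses.

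Finally, let $\nu_p=-0.1$ and $\rho_p=-1$. By Theorem~\ref{thm:design}, the critical threshold is $\delta_p=0.6$. At $\delta_p=0.4$, the infimum of the worst-case gain over all deterministic causal controllers is about $1.407$.

\section{Conclusion}\label{sec:conclusion}

In this report, we found the exact worst-case $L_2$ gain of the event-triggered networked control system of \cite{rxa}, under the network assumptions of Section~\ref{sec:structure}. The controller and the network enter this gain through the single number $g$. For $\delta_p<1$, the formula gives the exact range of tolerable dropouts, the critical triggering threshold and the optimal gain, and the last two cannot be improved by any deterministic causal controller. With metered links, nearly the lossless gain bound holds under arbitrary delays and losses, with a prescribed time between packets. Our estimates apply while a solution exists. Global existence for a particular plant requires information about its dynamics beyond the passivity indices.

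\appendix
\section{Proof of Proposition~\ref{prop:lti}}\label{app}

Only the lower bound needs proof. Fix $\bar\mu>\max(\mu,0)$, and take $X_j=(\hat g/\xi)^jX$ from Lemma~\ref{lem:chain}. Put $a_j=\kappa^{-j/2}\hat y_j$. The ratio $|a_{j+1}|/|a_j|$ does not depend on $j$. We use the delays from the proof of Theorem~\ref{thm:main}, the quantizers \eqref{eq:log} with $\theta(1+\sigma_c)>1$, and the values $U_j$ from \eqref{eq:U}. Set $U_{-1}=0$.

The plant is $y_p=P^{-1}u_p$ in the first two coordinates and $y_p=2\max(\nu_p,0)u_p$ in the others. Its supply rate is nonnegative, so it is IF-OFP$(\nu_p,\rho_p)$. The controller is
\[
\varepsilon\dot x=u_c-x,\qquad y_c=\frac{u_c+\Delta_cx}{2\rho_c},\qquad x(0)=0 .
\]
By \eqref{eq:id}, $4\rho_c\omega_c=\Delta_c^2(|u_c|^2-|x|^2)\ge\varepsilon\Delta_c^2\frac{d}{dt}|x|^2$, so it is IF-OFP$(\nu_c,\rho_c)$. We prescribe $y_p$ with values in $\C$, set $u_p=Py_p$, and define $w$ by \eqref{eq:loop}.

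Put
\[
L=\theta(1+\sigma_c)^{N_c+1}>1,\qquad K=\frac{L(1+\Delta_c)-1}{\Delta_c}>1,\qquad\alpha=\frac1{4+4\Delta_c}.
\]
Let $H_j$ be a level of $q_p$ with $\Lambda|a_j|\le H_j\le\Lambda|a_j|/\theta$. The constant $\Lambda$ is independent of $j$ and $\varepsilon$. We take it large enough that $K|U_{j-1}|$ and $K|U_j|$ are at most $\alpha H_j/2$, and that the jumps specified below are events. Assume inductively that $|x|\le K|U_{j-1}|$ at the start of $A_1(I_j)$.

\emph{First phase.} For a time $\varepsilon\ln(1/(1-\alpha))$, let each of the two coordinates of $u_c$ equal $H_j$ until a switching time of its own, and $-H_j$ afterwards. As that switching time varies, the final value of the corresponding coordinate of $x$ covers $[-\alpha H_j/2,\alpha H_j/2]$. We can therefore reach $x=KU_j$.

During this phase, each coordinate of $x$ has modulus at most $2\alpha H_j$. Since $2\alpha\Delta_c\le1/2$, we have $|y_c|\ge H_j/(4\rho_c)$. The signal $y_c$ is piecewise Lipschitz and bounded away from zero, so the controller's detector has finitely many events. We deliver all of their packets.

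The plant produces this input by taking the values $(\pm H_j,\pm H_j)/(b_pm_{11})$ at the corresponding sending times. For $j=0$, the first of these values is the initial sample. For $j\ge1$, the jump to it is an event when $\Lambda$ is large, because $\sigma_p<1$ and the held sample is $a_{j-1}$. A jump between two such values has size at least $\sqrt2|y_p|$, so it is also an event. All these packets are delivered.

\emph{Second phase.} The plant's output jumps to $(1+\sigma_p)^{N_p}a_j$. For large $\Lambda$ this is an event, and its packet is delivered. Within a further time $\varepsilon$, the output makes the last $N_p$ moves of Lemma~\ref{lem:steer}, whose packets are lost, and goes to $a_j/\zeta$. It stays there for the rest of $I_j$.

At the controller, $u_c$ jumps to $U_j$ and $y_c$ jumps to $L\gamma_cU_j$. The sample held just before has norm at least $(1-\sigma_c)H_j/(4\rho_c)$. So this jump is an event for large $\Lambda$, and we deliver its packet. At time $t$ after the jump,
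\[
y_c=\big(1+(L-1)e^{-t/\varepsilon}\big)\gamma_cU_j,\qquad|x|\le K|U_j| ,
\]
which completes the induction. Since $L(1+\sigma_c)^{-N_c}>1>L(1+\sigma_c)^{-N_c-1}$, exactly $N_c$ further events occur, all within a time $O(\varepsilon)$. We declare their packets lost. The loss patterns are admissible, and for small $\varepsilon$ all these events fall within $I_j$ and $A_1(I_j)$, respectively.

\emph{The gain.} There is a constant $C$, independent of $j$ and $\varepsilon$, such that all signals at the plant are bounded by $C|a_j|$ on $I_j$. For $j\ge1$, outside an initial part of $I_j$ of length at most $C\varepsilon$,
\[
y_p=y^\circ,\qquad\hat y_p=\hat y^\circ,\qquad u_p=u^\circ,\qquad|v-v^\circ|\le(1-\theta^3)|v^\circ| .
\]
The additional factor $\theta$ comes from $L$. Since $S(\tau_J)=\sum_{j<J}\kappa^j|a_j|^2/|\zeta|^2$ and $\kappa\ge1$, the initial parts contribute $O(\varepsilon)S(\tau_J)$ to each squared norm on $[0,\tau_J]$. The interval $I_0$ contributes a constant. Hence $\|y_p\|_{\tau_J}\to\infty$ and
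\[
\limsup_{J\to\infty}\frac{\|w\|_{\tau_J}}{\|y_p\|_{\tau_J}}\le|P+z|+(1-\theta^3)|\zeta\xi|+O(\sqrt\varepsilon).
\]
Choose $\theta$ close to $1$, then $\Lambda$ large, and then $\varepsilon$ small. The right side is then less than $\bar\mu$, so the worst-case gain over the restricted class is at least $1/\bar\mu$. Letting $\bar\mu$ decrease to $\max(\mu,0)$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{rxa} A. Rahnama, M. Xia and P. J. Antsaklis, ``A passivity-based design for stability and robustness in event-triggered networked control systems with communication delays, signal quantizations and packet dropouts,'' arXiv:1704.00592, 2017. Theorem numbers refer to this version. See also ``Passivity-based design for event-triggered networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{hespanha} J. P. Hespanha, P. Naghshtabrizi and Y. Xu, ``A survey of recent results in networked control systems,'' \emph{Proc. IEEE}, vol. 95, 2007.
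\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{wang} X. Wang and M. D. Lemmon, ``Event-triggering in distributed networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{dolk1} V. S. Dolk, D. P. Borgers and W. P. M. H. Heemels, ``Output-based and decentralized dynamic event-triggered control with guaranteed $L_p$-gain performance and Zeno-freeness,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{dolk2} V. S. Dolk and W. P. M. H. Heemels, ``Event-triggered control systems under packet losses,'' \emph{Automatica}, vol. 80, 2017.
\bibitem{zakeri} H. Zakeri and P. J. Antsaklis, ``Recent advances in analysis and design of cyber-physical systems using passivity indices,'' arXiv:1902.10793, 2019.
\bibitem{hirche} S. Hirche, T. Matiakis and M. Buss, ``A distributed controller approach for delay-independent stability of networked control systems,'' \emph{Automatica}, vol. 45, 2009.
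\bibitem{yu} H. Yu and P. J. Antsaklis, ``Event-triggered output feedback control for networked control systems using passivity: Achieving $L_2$ stability in the presence of communication delays and signal quantization,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{zhu} F. Zhu, M. Xia and P. J. Antsaklis, ``Passivity analysis and passivation of interconnected event-triggered feedback systems using passivity indices,'' \emph{IFAC World Congress}, 2014.
\bibitem{rxa0} A. Rahnama, M. Xia and P. J. Antsaklis, ``QSR-dissipativity and passivity analysis of event-triggered networked control cyber-physical systems,'' arXiv:1607.00553, 2016.
\bibitem{khong} S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol. 97, 2018.
\bibitem{cyrus} S. Cyrus and L. Lessard, ``Generalized necessary and sufficient robust boundedness results for feedback systems,'' arXiv:2101.01900, 2021.
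\bibitem{ryu} E. K. Ryu, R. Hannah and W. Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol. 194, 2022.
\bibitem{chaffey} T. Chaffey, F. Forni and R. Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{zames} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 11, 1966.
\bibitem{franken} M. Franken, S. Stramigioli, S. Misra, C. Secchi and A. Macchelli, ``Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency,'' \emph{IEEE Trans. Robot.}, vol. 27, 2011.
\bibitem{elia} N. Elia and S. K. Mitter, ``Stabilization of linear systems with limited information,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{borgers} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
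\bibitem{kottenstette} N. Kottenstette and P. J. Antsaklis, ``Stable digital control networks for continuous passive plants subject to delays and data dropouts,'' \emph{IEEE Conf. Decision and Control}, 2007.
\bibitem{yokokohji} Y. Yokokohji, T. Imaida and T. Yoshikawa, ``Bilateral control with energy balance monitoring under time-varying communication delay,'' \emph{IEEE Int. Conf. Robotics and Automation}, 2000.
\bibitem{levis} P. Levis, N. Patel, D. Culler and S. Shenker, ``Trickle: A self-regulating algorithm for code propagation and maintenance in wireless sensor networks,'' \emph{NSDI}, 2004.
\bibitem{seyboth} G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol. 49, 2013.
\end{thebibliography}

\end{document}
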